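# Optimal Protection of Many Parallel Servers against Uniform Routing Faults Oscillates at Intermediate Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest-queue routing can fail, and protecting it is costly. Xie, Wang and Jin modeled this trade-off as a Markov decision process and asked for near-optimal policies that remain tractable with many servers. We study their model with $n$ identical exponential servers, a fixed load below one, a fixed protection cost per job, and faults that send a job to a uniformly random queue.

For every load and fault probability, and for both discounted and average cost, we find an explicit interval of protection costs on which the optimally protected system does not settle down. The number of jobs keeps oscillating with amplitude of order $n$, and the queues remain correlated as $n\to\infty$. For average cost, this is exactly the interval on which protecting a constant fraction of the jobs is asymptotically suboptimal. A periodic on–off schedule that never observes the queues is always within $O(n^{-1/2})$ per server of the optimal average cost. For average cost and rare faults, away from the ends of the interval, we determine the limit completely: optimal protection converges to a single square wave with a uniformly random phase.

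## 1 Introduction

Server farms, production lines and transportation facilities spread their work over parallel queues. Sending each job to a shortest queue is efficient, but it needs a working channel for observations and instructions. When the channel fails, the job may end up in a random queue. The operator can prevent this by validating or securing the instruction, at a price.

Xie, Wang and Jin (2023) formulated this trade-off as a Markov decision process. They gave stability criteria and studied the threshold structure of optimal protection. Their algorithm enumerates a state space that is exponential in the number of servers, and they left near-optimal policies, optimality gaps and large systems as future work. These directions lead to two questions:

1. *How does a large system behave when it is protected optimally?*
2. *How simple can a near-optimal protecting policy be?*

The natural guess is that the system approaches an equilibrium in which a constant fraction of the jobs is protected. For uniformly misrouted jobs and average cost, we show that this guess is wrong whenever the best constant fraction lies strictly between zero and one. An optimal policy then makes the whole system oscillate, although neither the model nor the policy contains a clock. Conversely, a clock is all that the protecting decision needs.

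The mechanism is a delay. On average, a misrouted job waits for a time proportional to the current mean queue length. Switching protection off does not raise this mean at once: first servers fall idle, and only then does the backlog grow. By working in bursts, the operator accepts faults while the backlog is low and protects while it peaks. This contrasts with a single queue, where a fluctuating arrival rate increases the mean delay (Rolski, 1981).

Two lines of work are close to ours. In many-server load balancing, the usual outcome is convergence to a fixed point with asymptotically independent queues (Vvedenskaya et al., 1996; Mitzenmacher, 2001; Bramson et al., 2012). Tsitsiklis and Xu (2012) study a prescribed fraction of centralized service, and Banerjee et al. (2026) study a prescribed fraction of shortest-queue routing. General reductions of many-agent control to deterministic control are given by Gast et al. (2012) and, for average cost, by Bayraktar and Kara (2023).

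In the study of collective oscillation, cycles have been found for particular fixed policies (Weber and Weiss, 1990) and in a specially constructed closed network (Rybko et al., 2009). Masoero (2019) gives mean-field control problems with suitably chosen nonconvex costs in which stationary solutions are not optimal. We know of no earlier load-balancing model with identical servers and linear costs in which optimality is shown to force oscillation.

The proofs borrow several ideas. The comparison argument uses the coordinates of Tsitsiklis and Xu (2012) and the convexity device of Hanouzet and Joly (1978). Constant controls are excluded by a second-variation test of the kind introduced by Kelley (1964) and Bittanti et al. (1973). Ground states and the non-crossing argument follow Aubry and Le Daeron (1983). The role of planarity in periodic optimization appears in Artstein and Bright (2010).

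The contributions are as follows.

- **Modeling.** We approximate the $n$-server system by a deterministic one with error $O(n^{-1/2})$, uniformly over time and over policies.
- **Analysis.** We prove persistent oscillation on an explicit cost interval, for every load below one, fault probability and discount rate. For average cost and rare faults, away from the ends of the interval, we prove that the limit is exactly periodic.
- **Design.** For average cost, we determine exactly when a constant protecting probability is asymptotically optimal, and we bound the optimality gap of periodic schedules.

Section 2 describes the model. Section 3 treats arbitrary fault probabilities and Section 4 treats rare faults. Section 5 concludes. Three technical proofs are in the appendices.

## 2 Parallel servers and protection model

### 2.1 Parallel servers with reliability failures

There are $n$ exponential servers of rate $1$, with queue lengths $X_1(t),\dots,X_n(t)$, including jobs in service. Jobs arrive as a Poisson process of rate $n\rho$, where $0<\rho<1$. Each job suffers a fault with probability $a\in(0,1]$. A faulty job that is not protected joins a uniformly random queue. Every other job joins a shortest queue.

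A *policy* chooses predictably the probability $b(t)\in[0,1]$ of protecting a job that arrives at time $t$. It is *Markov* if $b(t)$ is a function of $X(t-)$. Cost accrues at rate $\sum_iX_i(t)+c_bb(t)$. This is the reliability model of Xie et al. (2023) with $p_i=1/n$. We write
$$R=a\rho,\qquad c_b=cRn,\qquad r(t)=R(1-b(t)),\qquad M(t)=\frac1n\sum_iX_i(t).$$
Thus $c>0$ is the price of averting one fault, and the *control* $r(t)\in[0,R]$ is the misrouting rate per server. The cost rate per server is
$$M(t)+c(R-r(t)).\tag{1}$$
The parameters $\rho,a,c$ stay fixed as $n$ grows.

Let $s_k$ be the fraction of queues with at least $k$ jobs, and let $z_k=\sum_{j\ge k}s_j$ for $k\ge1$. Then $s_0=1$ and $z_1=M$. The drift of $z_k$ is
$$rs_{k-1}+(\rho-r)\mathbf 1\{s_{k-1}=1\}-s_k\ \le\ \rho s_{k-1}-s_k.\tag{2}$$
Hence $\sum_kz_k$ has drift at most $\rho-(1-\rho)M$. By the Foster–Lyapunov criterion, every Markov policy has a unique steady state, and $\mathbb EM<\infty$ in it. In that steady state (2) gives $\mathbb Es_k\le\rho^k$.

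### 2.2 Protecting policies

Let $J_n(\beta)$ be the upper limit of the expected time average of (1) under policy $\beta$, starting empty. Let $v_n=\inf_\beta J_n(\beta)$.

**Definition 1 (Efficient policies).** Let $\gamma\ge0$. A sequence $(\beta_n)$ of Markov policies is *$\gamma$-efficient* in either of the following cases:

- $\gamma>0$, and each $\beta_n$ minimizes the expected cost discounted at rate $\gamma$, from every initial state;
- $\gamma=0$, and $J_n(\beta_n)-v_n\to0$.

Such sequences exist by standard theory (Sennott, 1999). For $\gamma>0$ they are the optimal policies of Xie et al.

**Definition 2 (Timer).** A *timer* is a deterministic periodic control with values in $\{0,R\}$ and finitely many switches per period. It is *two-phase* if it switches twice per period.

We shall see that a constant control $r$ has average cost $\rho/(1-r)+c(R-r)+O(n^{-1/2})$. The benchmark for constant protecting probabilities is therefore
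$$v_{\rm const}=\min_{0\le r\le R}\Big\{\frac{\rho}{1-r}+c(R-r)\Big\}.$$

Finally, let $\phi_\gamma(r)$ be the positive root of $\gamma r\phi^2+(1-r+\gamma)\phi=1$. It is the expected discounted length of an M/M/1 busy period with arrival rate $r$, and it increases strictly in $r$. Put
$$c_-(\gamma)=\rho\,\phi_\gamma(0)^2=\frac{\rho}{(1+\gamma)^2},\qquad c_+(\gamma)=\rho\,\phi_\gamma(R)^2.\tag{3}$$
In particular, $c_-(0)=\rho$ and $c_+(0)=\rho/(1-R)^2$.

## 3 Protection of many servers

The first result says that, for average cost, the protecting decision needs no state observation.

**Theorem 1 (Near-optimality of timers).** *There are a number $v=v(\rho,a,c)$ and a constant $C=C(\rho)$ such that $|v_n-v|\le Cn^{-1/2}$ for all $n$. For every $T>0$ there is a timer $\beta_T$ of period $T$, independent of $n$, with*
$$J_n(\beta_T)\le v_n+C\,(T^{-1}+n^{-1/2}).$$

The second result identifies the costs at which a constant protecting probability does equally well.

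**Theorem 2 (Constant protection).** *If $c\le\rho$, then $v=v_{\rm const}$ and always protecting is asymptotically optimal. If $c\ge\rho/(1-R)^2$, then $v=v_{\rm const}$ and never protecting is asymptotically optimal. For every other $c$, we have $v<v_{\rm const}$.*

The third result describes the optimally protected system.

**Theorem 3 (Spontaneous oscillation).** *Let $\gamma\ge0$ and $c_-(\gamma)<c<c_+(\gamma)$. There are $T,\delta>0$, depending only on $\rho,a,c,\gamma$, such that every $\gamma$-efficient sequence satisfies, in steady state,*
$$\lim_{n\to\infty}\mathbb P\Big(\sup_{[0,T]}M-\inf_{[0,T]}M\ge\delta\Big)=1,$$
$$\liminf_{n\to\infty}\frac1{n(n-1)}\sum_{i\ne j}\operatorname{Cov}(X_i,X_j)\ge\delta .$$

The first statement distinguishes oscillation from rare transitions between equilibria: with high probability, the number of jobs moves by $\delta n$ within any given window of length $T$. The remainder of this section proves the three theorems.

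### 3.1 Reduction to a deterministic system

Let $\mathcal U$ be the set of measurable controls $r:\mathbb R\to[0,R]$ with the weak-$*$ topology. It is compact and metrizable.

A *fluid path* for $r$ is a sequence of Lipschitz functions $z_k$ on $\mathbb R$ with $0\le z_k\le\rho^k/(1-\rho)$. We require that $s_k=z_k-z_{k+1}$ satisfy $1\ge s_1\ge s_2\ge\dots\ge0$ and, almost everywhere,
$$\dot z_1=\rho-s_1,\qquad 0\le\dot z_k-(rs_{k-1}-s_k)\le(\rho-r)\mathbf 1\{s_{k-1}=1\}\quad(k\ge2).\tag{4}$$
For a constant control, $s_k=\rho r^{k-1}$ defines a fluid path.

**Proposition 1.** *There are $C,\eta>0$, depending only on $\rho$, with the following properties.*

*(i) Each $r\in\mathcal U$ has a unique fluid path $z^r$. Its coordinates depend continuously on $r$, locally uniformly in time. The function $m^r=z_1^r$ satisfies $\rho\le m^r\le\rho/(1-R)$.*

*(ii) If $r=\tilde r$ on $[t_0,t]$, then $\sup_k|z_k^r(t)-z_k^{\tilde r}(t)|\le Ce^{-\eta(t-t_0)}$.*

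*(iii) Let $r$ be the realized control of any policy started empty at time $0$, extended by zero to negative times. Then, for $t\ge0$,*
$$\mathbb E|M(t)-m^r(t)|^2\le C\,(n^{-1}+e^{-2\eta t}).$$
*Suppose instead that the system is in steady state under a Markov policy on $(-\infty,0]$ and then follows any policy. Then the bound is $C/n$ for all $t$.*

The proof is in Appendix A.1. Write $\ell^r=m^r+c(R-r)$ for the fluid cost rate.

*Proof of Theorem 1.* Let $W_T=\min_{r\in\mathcal U}\int_0^T\ell^r$. This function is superadditive, so $v:=\lim W_T/T=\sup W_T/T$ exists.

Restrict a minimizer to $[0,T]$ and repeat it periodically. By Proposition 1(ii), the resulting control costs at most $W_T+C$ per period. Its mean cost is at least $v$. Hence
$$vT-C\le W_T\le vT.\tag{5}$$
Timers of period $T$ are dense among $T$-periodic controls. So, after enlarging $C$, some timer $\beta_T$ has mean fluid cost at most $v+C/T$.

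Proposition 1(iii) now gives $J_n(\beta_T)\le v+C/T+Cn^{-1/2}$. Together with (5), it also gives $J_n(\beta)\ge v-Cn^{-1/2}$ for every policy $\beta$. Both claims follow. $\square$

### 3.2 Ground states

A *surgery* removes a control on a fixed interval $[t_1,t_2]$ and inserts a fixed piece of control in its place. Either piece may be empty. The rest of the control is translated by the difference $d$ of the two lengths. When $\gamma>0$ we allow only $d=0$.

If the surgery turns $r$ into $\tilde r$, its effect on the cost is
$$\Delta(r)=\lim_{T\to\infty}\Big[\int_{t_1}^{T+d}e^{-\gamma t}(\ell^{\tilde r}-v)\,dt-\int_{t_1}^{T}e^{-\gamma t}(\ell^{r}-v)\,dt\Big].\tag{6}$$
By Proposition 1(ii), the limit exists uniformly in $r$, so $\Delta$ is continuous. The effects of successive surgeries add.

We call $r$ a *ground state* if $\Delta(r)\ge0$ for every surgery. Ground states form a compact, shift-invariant set.

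**Lemma 1.** *Let $\mathsf P$ be a shift-invariant probability law on $\mathcal U$. Its support consists of ground states in each of the following cases:*

*(a) $\gamma=0$ and $\mathbb E_{\mathsf P}\int_0^1\ell^r=v$;*

*(b) $\mathsf P$ is a weak limit point of the steady-state laws of $r$ under a $\gamma$-efficient sequence.*

*Proof.* (a) Suppose that some surgery has $\Delta<-2\delta<0$ on an open set $O$ with $\mathsf P(O)>0$. By uniform continuity, we can choose $L$, much longer than the surgery, so that changing a control outside $[-L/2,L/2]$ changes $\Delta$ by less than $\delta$.

Draw $r$ from $\mathsf P$. For $j=N,N-1,\dots,1$, perform the surgery translated by $jL$ whenever $r(\cdot+jL)\in O$. Each surgery performed has effect below $-\delta$.

The integral of $\ell^r-v$ over $[0,(N+1)L]$ originally has mean zero. After the surgeries, the integral over the corresponding interval has mean at most $-N\delta\mathsf P(O)+C$, where $C$ bounds the effect beyond that interval. For large $N$ this contradicts (5).

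(b) If $\gamma=0$, Theorem 1 and Proposition 1 reduce the claim to (a). If $\gamma>0$, put $\Phi(r)=\int_0^\infty e^{-\gamma t}\ell^r\,dt$. Let $\Phi_*(r)$ be the minimum of $\Phi$ over controls that agree with $r$ before time $0$. Both functions are continuous.

At time $0$, the operator of the stationary $n$-server system could switch to a continuation that attains $\Phi_*$ within any given tolerance. By compactness, finitely many continuations suffice, so the choice is measurable. Optimality of $\beta_n$ and Proposition 1(iii) therefore give
$$\mathbb E(\Phi-\Phi_*)\le C/(\gamma\sqrt n).$$
Thus $\Phi=\Phi_*$ on the support of $\mathsf P$. Since the support is shift-invariant, it consists of ground states. $\square$

A law as in (a) exists: shift the timers $\beta_T$ uniformly over their periods and take a limit point as $T\to\infty$.

### 3.3 Absence of a steady optimum

For a function $f$ on $\{1,2,\dots\}$, with the convention $f(0)=0$, put
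$$\mathsf Uf(k)=f(k+1)-f(k),\qquad \mathsf Df(k)=f(k-1)-f(k).$$
While $s_1<1$, system (4) is linear in the row vector $s=(s_1,s_2,\dots)$:
$$\dot s=\rho e_1+s(\mathsf D+r\mathsf U).\tag{7}$$
This is the equation for the mean occupation of independent walkers. They are born at site $1$ at rate $\rho$, step up at rate $r(t)$, step down at rate $1$, and die at $0$.

**Lemma 2.** *If $c_-(\gamma)<c<c_+(\gamma)$, no ground state has constant $m^r$.*

*Proof. Step 1: reduction to a constant control.* Suppose that $r$ is a ground state and $m^r$ is constant. Then $s_1=\rho$, so (7) holds. Its first coordinate gives $r=s_2/\rho$ almost everywhere, and we use this continuous version of $r$.

The numbers $q_k=s_{k+1}/\rho$ satisfy $q_0=1$ and
$$\dot q_k=r(q_{k-1}-q_k)-(q_k-q_{k+1}).$$
They are the tail probabilities of a single-server queue with arrival rate $r(t)$, and that queue has bounded mean on $\mathbb R$. Let $r_0=\sup r$. Comparison with an M/M/1 queue of arrival rate $r_0$, started in the distant past, gives $q_k\le r_0^k$. Since $r=q_1$,
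$$\dot r=q_2-r^2\le2(r_0-r).$$
Hence $r_0-r(t-\tau)\le e^{2\tau}(r_0-r(t))$ for $\tau\ge0$. So $r$ is arbitrarily close to $r_0$ on arbitrarily long intervals. The constant $r_0$ is then a limit of shifts of $r$, and it is a ground state.

*Step 2: no constant is a ground state.* Write
$$\phi=\phi_\gamma(r_0),\quad \xi=1-\gamma\phi\in(0,1],\quad \mathsf L=\mathsf D+r_0\mathsf U,\quad s^0_k=\rho r_0^{k-1},\quad g(k)=\xi^k\ \ (k\ge1).$$
The expected discounted lifetime of a walker at $k$ is $f(k)=\phi(1+\xi+\dots+\xi^{k-1})$. The equation defining $\phi$ gives $\phi=\xi/(1-r_0\xi)$ and
$$\mathsf Uf=\phi g,\qquad s^0g=\rho\phi,\qquad \mathsf Ug=-(1-\xi)g,\qquad \mathsf Lg=\gamma g-\mathbf 1_{\{1\}}.$$

Consider an admissible control $r_0+\varepsilon w$, where $w$ is bounded and compactly supported. By Proposition 1(i)–(ii), its path has $s_1<1$ at all times if $\varepsilon$ is small. Duhamel's formula for (7) gives
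$$\Delta=\varepsilon\int e^{-\gamma t}w(t)\,(s(t)\mathsf Uf-c)\,dt.$$
A second application gives, with $K(t)=s^0\mathsf Ue^{t\mathsf L}\mathsf Uf$,
$$\Delta=\varepsilon(\rho\phi^2-c)\int e^{-\gamma t}w\,dt+\varepsilon^2\iint_{\tau<t}e^{-\gamma t}K(t-\tau)w(\tau)w(t)\,d\tau\,dt+O(\varepsilon^3).\tag{8}$$
If $r_0=0$ or $r_0=R$, then by (3) an admissible perturbation makes the first term negative.

Otherwise both signs of $\varepsilon$ are admissible, and it suffices to make the double integral negative. The identities above give
$$K(0)=-\rho\phi^2(1-\xi),\qquad K'(0)=\gamma K(0)+\rho\phi.$$
So $\tilde K(t)=e^{-\gamma t/2}K(t)$ satisfies
$$\tilde K'(0)=\rho\phi\big(1-\tfrac12(1-\xi)^2\big)>0.$$
Take $w(t)=e^{\gamma t/2}(\mathbf 1_{[0,h)}-\mathbf 1_{[h,2h)})(t)$. The contribution of $\tilde K(0)$ cancels, and the double integral equals $-\frac23\tilde K'(0)h^3+O(h^4)$. This is negative for small $h$. $\square$

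*Proof of Theorem 2.* The function $Q=\sum_kz_k^r$ is bounded. Summing (4) gives
$$\dot Q\ge\rho-(1-r)m^r,\qquad\text{with equality when }s_1<1.\tag{9}$$
If $c\le\rho$, then (9) and $m^r\ge\rho$ give
$$\ell^r+\dot Q\ge\rho+cR+r(m^r-c)\ge\rho+cR.$$
The right side is the cost of always protecting.

Next, (9) and $m^r\le\rho/(1-R)$ give
$$\ell^r+\frac{\dot Q}{1-R}\ge\frac\rho{1-R}+\Big(c-\frac{\rho}{(1-R)^2}\Big)(R-r).$$
If $c\ge\rho/(1-R)^2$, the right side is at least the cost of never protecting. Averaging over time proves the first two claims.

For the remaining $c$, suppose that $v=v_{\rm const}$. By Lemma 1(a), some constant control is a ground state. This contradicts Lemma 2. $\square$

*Proof of Theorem 3.* There are $T,\delta>0$ such that $m^r$ has oscillation at least $4\delta$ on $[0,T]$ for every ground state $r$. Otherwise, for each $j$, some ground state would have oscillation below $1/j$ on $[-j,j]$. A limit point of these would contradict Lemma 2.

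Since $m^r$ is $1$-Lipschitz, its oscillation is at least $2\delta$ on a fixed finite grid $\mathcal T\subset[0,T]$.

Take any subsequence along which the laws of $r$ converge, say to $\mathsf P$. By Proposition 1, $(M(t))_{t\in\mathcal T}$ converges to $(m^r(t))_{t\in\mathcal T}$ in law and in second moments. Lemma 1(b) now gives the first assertion.

Almost surely, some grid value of $m^r$ differs from the stationary mean by at least $\delta$. Hence $\operatorname{Var}_{\mathsf P}m^r(0)\ge\delta^2/|\mathcal T|$. The diagonal terms of $\operatorname{Var}M(0)$ sum to $O(1/n)$, because $\mathbb Es_k\le\rho^k$. The second assertion follows after decreasing $\delta$. $\square$

## 4 Protection against rare faults

In this section $\gamma=0$, and we write $c=\rho(1+\theta R)$. The interval of Theorem 2 becomes $0<\theta<2+O(R)$. For $A,B>0$ define
$$\Gamma=\frac{\sinh A\,\sinh B}{\sinh(A+B)},\qquad \Psi=A\,\partial_A\Gamma+B\,\partial_B\Gamma-2\Gamma,\qquad E_\theta=\frac{(1-\theta)A+\Psi}{A+B}.\tag{10}$$

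**Theorem 4 (Exact periodicity).** *For all $\rho,\theta_0\in(0,1)$ there is $a_0>0$ with the following property. Let $a\le a_0$ and $\theta_0\le\theta\le2-\theta_0$. Then there is a two-phase timer $r^*$, independent of $n$, such that:*

*(i) $J_n(r^*)\le v_n+C(\rho)\,n^{-1/2}$ for all $n$.*

*(ii) Let $\Theta$ be uniform over one period. Under every $0$-efficient sequence, in steady state, $r$ converges in law in $\mathcal U$ to $r^*(\cdot+\Theta)$. The finite-dimensional laws of $M$ converge to those of $m^{r^*}(\cdot+\Theta)$. The covariance $\operatorname{Cov}(M(0),M(t))$ converges to a nonconstant periodic function of $t$.*

*(iii) As $a\to0$ with $\theta$ fixed, the lengths of the unprotected and protected phases converge to $2A$ and $2B$, where $(A,B)$ is the unique minimizer of $E_\theta$.*

For $\theta=1$, symmetry gives $A=B$, and $A$ solves $\sinh A\cosh A=A+A^2\tanh A$. Each phase then lasts about $1.84$ mean service times, whatever the load.

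To prove the theorem, we derive optimality conditions, solve their limit as $a\to0$, and show that the solution persists for small $a$.

### 4.1 Optimality conditions

Assume $\rho<1-R$. Then $s_1\le m^r<1$, so (7) holds for every control. Let $f_t(k)$ be the expected remaining lifetime of a walker at site $k$ at time $t$. Define
$$\sigma=s\mathsf Uf_t,\qquad H=m^r+\rho f_t(1)+s\mathsf Df_t+cR-v.$$
A change $\delta s$ of the state at time $t$ changes the future cost by $\delta s\,f_t$. Inserting the value $x\in[0,R]$ for a time $\varepsilon$ therefore has effect $\varepsilon[H+x(\sigma-c)]+o(\varepsilon)$. Deleting $[t,t+\varepsilon]$ at a Lebesgue point of $r$ has effect $-\varepsilon[H+r(\sigma-c)]+o(\varepsilon)$. So every ground state satisfies, almost everywhere,
$$H+r(\sigma-c)=\min_{0\le x\le R}\{H+x(\sigma-c)\}=0.\tag{11}$$

Now write $r=Ru$ with $0\le u\le1$, and put
$$y(t)=\int_0^\infty\tau e^{-\tau}u(t-\tau)\,d\tau,\qquad \hat y(t)=\int_0^\infty\tau e^{-\tau}u(t+\tau)\,d\tau,\qquad \psi=y+\hat y-\theta .$$
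Thus $(1+\partial_t)^2y=u=(1-\partial_t)^2\hat y$.

In the norm $\sum_k4^k|s_k|$ and its dual, we have $\|e^{t\mathsf D}\|\le e^{-3t/4}$ and $\|\mathsf U\|\le5$. Iterating Duhamel's formula therefore expands $s(t)$ and $f_t$ as power series in $R$. The $j$th coefficient is bounded, Lipschitz in $t$, and Lipschitz in $u$ for the distance
$$\int e^{-|t-\tau|/2}\,|u(\tau)-\tilde u(\tau)|\,d\tau.$$
All three constants are at most $C^{j+1}$, so the series converge for small $R$. In the expansions below, $O(R^j)$ means $R^j$ times a functional with these three properties, uniformly in small $R$.

The first terms are
$$s=\rho e_1+\rho R\,[(y+y')e_2-y'e_1]+O(R^2),\qquad f_t=\mathrm{id}+O(R),$$
$$f_t(1)=1+R(\hat y-\hat y')+O(R^2),\qquad f_t(2)-f_t(1)=1+R\hat y+O(R^2).$$
Define $\nu_R$ by $v=\rho+cR-\rho R^2\nu_R$. Using the identity
$$m^r+\rho f_t(1)+s\mathsf Df_t=\rho+(s-\rho e_1)\mathsf D(f_t-\mathrm{id}),$$
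we obtain
$$\frac{\sigma-c}{\rho R}=\psi+O(R),\qquad \frac H{\rho R^2}=\nu_R-y\hat y-y'\hat y'+O(R).\tag{12}$$
Equality in (9) also gives
$$\ell^r-v=\rho R^2\big[u\,(y-\theta+O(R))+\nu_R\big]-\dot Q.\tag{13}$$

### 4.2 The planar problem

The term $\dot Q$ in (13) affects neither time averages nor surgeries. This leads to the *planar problem*: minimize the time average of $u(y-\theta)$, with state $(y,y')$. Let $-\nu$ be its value, which is continuous in $\theta$. Define planar ground states as in (6), with integrand $u(y-\theta)+\nu$.

By (13), $\nu_R-\nu\to0$ as $R\to0$. Moreover, every limit of rescaled ground states, as $R\to0$ and $\theta$ converges, is a planar ground state. In particular, planar ground states exist. The insertion and deletion argument of Section 4.1 shows that they satisfy, almost everywhere,
$$u\psi=\min(0,\psi),\qquad \Pi:=u\psi-y\hat y-y'\hat y'=-\nu.\tag{14}$$

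Let $0<\theta<2$. For small $\varepsilon$, the control $u=\theta/2+\varepsilon\cos2t$ is admissible and has mean cost $-\theta^2/4-3\varepsilon^2/50$. Hence $\nu>\theta^2/4$.

A *wave* is a control that alternates between $u=1$ for time $2A$ and $u=0$ for time $2B$. Appendix A.2 proves the next lemma.

**Lemma 3.** *A wave has mean planar cost $E_\theta(A,B)$. The function $E_\theta$ has at most one minimizer in $(0,\infty)^2$, and the Hessian of $\Psi$ is positive definite there.*

**Lemma 4.** *Let $0<\theta<2$. Then $E_\theta$ has a minimizer, and every planar ground state is a translate of the corresponding wave $u^*$. The zeros of its function $\psi$ are simple and are exactly its switching times.*

*Proof.* Let $u$ be a planar ground state.

*Step 1: switches are transversal.* By continuity, $\min(0,\psi)-y\hat y-y'\hat y'=-\nu$ at every time. At a zero of $\psi$ we have $y+\hat y=\theta$, and therefore
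$$y'\hat y'=\nu-y\hat y\ge\nu-\theta^2/4>0.$$
So $|\psi'|$ is bounded below at the zeros of $\psi$, and $y'$ has the sign of $\psi'$ there. Since $\psi''$ is bounded, the zeros are uniformly separated, and $u=\mathbf 1\{\psi<0\}$.

The phases have bounded length. Indeed, in the middle of a long phase, $\psi$ would be near $2-\theta$ if $u=1$ and near $-\theta$ if $u=0$, which are the wrong signs.

On each phase, $y'$ is an affine function times $e^{-t}$, and it has opposite signs at the two ends. Hence $y$ has exactly one extremum per phase.

*Step 2: a self-intersection forces periodicity.* Suppose that $(y,y')$ takes the same value at times $t_1<t_2$. Deleting this loop and repeating it have opposite effects, so both effects are zero. The control $\tilde u$ obtained by deleting the loop is therefore a ground state.

Before $t_1$, the controls $u$ and $\tilde u$ have the same $y$, and their functions $\hat y$ differ by an affine function times $e^t$. By Step 1, this difference vanishes at every switch before $t_1$. So it vanishes identically, and $(y,y',\hat y,\hat y')$ takes the same value at $t_1$ and $t_2$.

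This vector solves an autonomous piecewise linear equation with transversal switches. Its solution is unique in both time directions. Hence $u$ has period $t_2-t_1$.

The zero effect of the loop also shows that $u$ has mean cost $-\nu$. In particular, a ground state that is a wave minimizes $E_\theta$, and by Lemma 3 there is at most one such wave up to translation.

*Step 3: $u$ is a wave.* Suppose not. Let $I_j$ be the closed interval between the $j$th and $(j+1)$th extreme values of $y$. The corresponding arc of $(y,y')$ is a graph over $I_j$, meeting the horizontal axis exactly at its ends.

Arcs $j$ and $j+2$ lie in the same half-plane. If they met, Step 2 would make $u$ a wave. The intermediate value theorem therefore gives:

$(*)$ Either $I_j$ and $I_{j+2}$ are disjoint, or one lies in the interior of the other.

Consecutive intervals share an endpoint, and one contains the other. If $I_{j+1}\subseteq I_j$, then $(*)$ forces $I_{j+2}\subsetneq I_{j+1}\subsetneq I_j$. Hence the intervals increase strictly up to some index $J\in[-\infty,\infty]$ and decrease strictly afterwards. In particular, they converge as $j\to\pm\infty$.

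Any limit of shifts of $u$ toward $+\infty$ or $-\infty$ is thus a ground state whose maxima of $y$ are all equal. By Step 2, it is the unique optimal wave. So $I_j$ has the same limit in both directions. It follows that $J$ is finite and that every $I_j$ contains this limit.

Now $I_{J-1}$ and $I_{J+1}$ intersect, lie in $I_J$, and contain opposite endpoints of $I_J$. This contradicts $(*)$. $\square$

### 4.3 Persistence of the periodic solution

Describe a $\{0,1\}$-valued control by its phase lengths $d=(d_j)_{j\in\mathbb Z}$, with $u=1$ on the odd phases. Differentiation shows that $\Pi$ in (14) is constant on each phase. Denote its value on phase $j$ by $\Pi_j(d)$.

Let $d^*$ describe $u^*$. The influence of distant switches decays exponentially, so $d\mapsto\Pi(d)$ is continuously differentiable near $d^*$ in $\ell^\infty(\mathbb Z)$. Changing $\theta$ in this map only adds a constant vector. Appendix A.3 proves the next lemma.

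**Lemma 5.** *The derivative $\mathsf A$ of $\Pi$ at $d^*$ is invertible on $\ell^\infty(\mathbb Z)$.*

*Proof of Theorem 4.* We claim that, for small $a$, the ground states are exactly the translates of one two-phase timer. It suffices to prove this along any sequence of parameters for which $R\to0$ and $\theta$ converges in $[\theta_0,2-\theta_0]$. Let $u^*$ be the wave for the limiting $\theta$.

By compactness and Lemma 4, all shifts of all rescaled ground states approach the set of translates of $u^*$, uniformly. Their functions $\psi$ approach those of the translates locally in $C^1$.

In (12), the error in $(\sigma-c)/(\rho R)$ tends to zero together with its Lipschitz constant in time. So, far enough along the sequence, $\sigma-c$ changes sign exactly once near each zero of the limiting $\psi$, and it has no other zeros. By (11), every ground state then takes only the values $0$ and $R$. Its phase lengths satisfy $\|d-d^*\|_\infty=o(1)$, uniformly over ground states.

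Evaluate (11) and (12) at the midpoint of each phase. This gives
$$\Pi_j(d)+\nu_R+R\,G_j(d)=0\qquad(j\in\mathbb Z).$$
The map $G$ is uniformly Lipschitz near $d^*$ in $\ell^\infty$. Indeed, the $i$th switch from the midpoint lies at distance at least a constant times $i$, and it moves by at most $i\|d-\tilde d\|_\infty$ when $d$ is replaced by $\tilde d$.

Subtracting the equations of two ground states with the same parameters gives
$$\|\mathsf A(d-\tilde d)\|_\infty\le o(1)\,\|d-\tilde d\|_\infty .$$
By Lemma 5, $d=\tilde d$. Taking $\tilde d_j=d_{j+2}$ shows that $d$ has period two. This proves the claim and (iii).

Call the timer $r^*$. The only shift-invariant law on its translates is the uniform one. The law constructed after Lemma 1 must be this law, so $r^*$ has mean fluid cost $v$. Proposition 1(iii) and Theorem 1 give (i).

Lemma 1(b) and Proposition 1 give the convergence in (ii), including second moments. The limiting covariance is nonconstant because $m^{r^*}$ is nonconstant by Lemma 2. $\square$

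## 5 Concluding Remarks

At intermediate costs and with uniform faults, optimal protection cannot be described by a fixed point of the mean-field equations. In total average cost, observing the queues improves on the best timers by $O(\sqrt n)$, whereas timers improve on the best constant probability by order $n$. The constant in this improvement can be small. At $\theta=1$, the ratio $(v_{\rm const}-v)/(\rho R^2)$ tends to $\nu-\frac14\approx0.026$ as $a\to0$.

Three questions remain open:

1. Theorem 3 gives oscillation for every fault probability, but exact periodicity is proved only under the assumptions of Theorem 4. Is the limit always a two-phase cycle?
2. For $\gamma>0$, the interval (3) is only shown to be sufficient. What is the full set of costs at which the system oscillates?
3. Does the phenomenon persist for nonuniform misrouting or general service times?

## A Appendices

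### A.1 Proof of Proposition 1

All constants here depend only on $\rho$. Define the affine map
$$F_1(x,r)=\rho-(x_1-x_2),\qquad F_k(x,r)=r(x_{k-1}-x_k)-(x_k-x_{k+1})\quad(k\ge2).$$
Put $q=\rho^{1/4}$, $Z_k=q^k/(1-q)$ and $2\eta=(q-\rho)(1-q)/q$. Then $F(Z,r)\le-2\eta Z$ for every $r\le\rho$. The sequence $\bar z_k=\rho^k/(1-\rho)$ satisfies $\bar z\le Z$ and $F(\bar z,\rho)=0$.

**Maximum principle.** Let $d_k$ be absolutely continuous functions on a compact interval, uniformly bounded above and initially nonpositive. Suppose that, almost everywhere, $\dot d_k\le d_{k+1}-d_k$ whenever $k=1$ or $d_{k-1}\le d_k$. Then $d\le0$.

Indeed, $D_N=\max(0,d_1,\dots,d_N)$ satisfies $\dot D_N\le D_{N+1}$ almost everywhere. Integrate, let $N\to\infty$, and apply Gronwall's inequality.

**Approximate paths.** A *profile* is a sequence $z_k=\sum_{j\ge k}s_j<\infty$ with $1\ge s_1\ge s_2\ge\dots\ge0$. Let $h(t)\ge0$ be locally bounded. An *$h$-path* is a sequence $x$ of absolutely continuous functions for which there are profiles $z(t)$ with $|x-z|\le hZ$ and, almost everywhere,
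$$F_k(z,r)-hZ_k\le\dot x_k\le F_k(z,r)+(\rho-r)\mathbf 1\{k\ge2,\ s_{k-1}=1\}+hZ_k.\tag{15}$$

**Lemma 6.** *Let $x,\tilde x$ be $h$-paths on $[t_0,t]$ for the same control. Only the lower inequality in (15) is required of $\tilde x$. If $x(t_0)\le\Lambda Z$ with $\Lambda\ge1$, then*
$$x(t)\le\tilde x(t)+C\big(h^*+\Lambda e^{-\eta(t-t_0)}\big)Z,\qquad h^*=\sup_{t_0\le\tau\le t}e^{-\eta(t-\tau)}h(\tau).$$

*Proof.* For a suitable constant $C_0$, the definition gives
$$\tilde x\ge-hZ,\qquad \tilde x_{k-1}-\tilde x_k\le1+C_0h,$$
$$\dot{\tilde x}\ge F(\tilde x,r)-C_0hZ,\qquad \dot x\le F(x,\rho)+C_0hZ,$$
and also
$$\dot x_k\le F_k(x,r)+C_0hZ_k\quad\text{if }k=1\text{ or }x_{k-1}-x_k<1-C_0h.\tag{16}$$
For a large constant $C_1$, put
$$\varepsilon(\tau)=\big(C_1h^*+\Lambda e^{-\eta(t-t_0)}\big)e^{\eta(t-\tau)},\qquad Y=(1-\varepsilon)^+\tilde x+\varepsilon Z.$$
Then $\varepsilon\ge C_1h$, $\dot\varepsilon=-\eta\varepsilon$, and $x(t_0)\le Y(t_0)$.

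While $\varepsilon\ge1$, we have $F(Y,\rho)\le-2\eta\varepsilon Z$, so $\dot Y\ge F(Y,\rho)+C_0hZ$. The maximum principle gives $x\le Y$ during this period.

While $\varepsilon<1$, we have $F(Y,r)\le(1-\varepsilon)F(\tilde x,r)-2\eta\varepsilon Z$. For large $C_1$, it follows that
$$\dot Y\ge F(Y,r)+(\eta\varepsilon-C_0h-\eta h)Z\ge F(Y,r)+C_0hZ,$$
$$Y_{k-1}-Y_k\le1-(1-q)\varepsilon+C_0h<1-C_0h.$$
Put $d=x-Y$. By the second inequality, (16) applies whenever $d_{k-1}\le d_k$. The maximum principle again gives $x\le Y$.

Finally, $Y(t)\le\tilde x(t)+(\varepsilon(t)+h(t))Z$. $\square$

**The stochastic system.** By (2) and the maximum principle, $\mathbb Ez(t)\le\bar z$ in both settings of (iii). Let $N_k$ be the martingale part of $z_k$. Its predictable quadratic variation grows at rate at most $(\rho s_{k-1}+s_k)/n$. The mean of this rate is at most $C\rho^k/n$. Put
$$\zeta_k(t)=\int_{t_0}^te^{-(t-\tau)}\,dN_k(\tau),\qquad h=\sup_k|\zeta_k|/Z_k.$$
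The derivative of $z-\zeta$ is the drift (2) plus $\zeta$. So $z-\zeta$ is an $h$-path for the realized control.

On any unit interval, Doob's inequality gives $\mathbb E\sup\zeta_k^2\le C\rho^k/n$. Since $\sum_k\rho^k/Z_k^2<\infty$, it follows that $\mathbb E\sup h^2\le C/n$ there. Summing over unit intervals gives $\mathbb E(h^*)^2\le C/n$, uniformly in $t_0$ and $t$.

**Parts (i) and (ii).** Conditions (4) are preserved under locally uniform convergence of each $z_k$ together with weak-$*$ convergence of $r$. This holds because they are affine in $r$ and the set $\{s_{k-1}<1\}$ is open.

Fix a deterministic control, and start the $n$-server systems empty at time $t_0$. Along a subsequence, $h\to0$ locally uniformly, almost surely. The Arzelà–Ascoli theorem then gives a solution of (4) on $[t_0,\infty)$. It lies below $\bar z$ by the maximum principle. Letting $t_0\to-\infty$ along a subsequence gives a fluid path.

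Lemma 6 with $h=0$ and $\Lambda=1$ gives (ii) and uniqueness. Continuity follows from uniqueness and compactness.

The constant path of the control $R$ satisfies the lower inequality in (15) for every $r\le R$. Lemma 6 therefore gives $m^r\le\rho/(1-R)$. Also, $\dot m^r=\rho-s_1\ge\rho-m^r$ and $m^r$ is bounded on $\mathbb R$, so $m^r\ge\rho$.

**Part (iii).** Apply Lemma 6 in both directions to $z-\zeta$ and $z^r$. The lemma is pathwise, so the control may depend on the state. For an empty start, take $t_0=0$ and $\Lambda=1$. In the stationary case, $\Lambda=\max(1,\sup_kz_k(t_0)/Z_k)$ is finite, and its law does not depend on $t_0\le0$. Let $t_0\to-\infty$ and use Fatou's lemma. $\square$

### A.2 Proof of Lemma 3

For a wave $u$, the periodic solution of $\dot w=u-\beta w$ rises by $2\Gamma(\beta A,\beta B)/\beta$ during the phase $u=1$. Over one period, therefore,
$$\int uw=\frac{2A}\beta-\frac{2\Gamma(\beta A,\beta B)}{\beta^2}.$$
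Since $y=-\partial_\beta w$ at $\beta=1$, we get $\int uy=2A+2\Psi$. This proves the cost formula.

Write $S=A+B$, $\alpha=A/S$ and $\mathcal D=A\partial_A+B\partial_B$. Call $(A,B)$ *critical* if $\Psi/S$ is stationary along its ray, that is, if $(\mathcal D-1)\Psi=0$. Every minimizer of $E_\theta$ is critical. We show that the Hessian of $\Psi$ is positive definite at every critical point.

*Step 1: critical points have $S>1.81$.* At fixed $\alpha$,
$$(\mathcal D-1)\Psi=S^3\,\partial_S^2(\Gamma/S),\qquad \frac\Gamma S=\sum_{j\ge1}\frac{2\sin^2(j\pi\alpha)}{S^2+j^2\pi^2}.$$
The series is the eigenfunction expansion, at $(\alpha,\alpha)$, of the Dirichlet Green function of $-\partial^2+S^2$ on $[0,1]$. Its nonzero terms have negative second derivative for $S<\pi/\sqrt3$. So $(\mathcal D-1)\Psi<0$ in that range, and $\pi/\sqrt3>1.81$.

*Step 2: the Hessian.* Let $\chi(x)=x\coth x$, so that $0<\chi'<1$. Put $U=\chi(S)-\chi(A)$ and $V=\chi(S)-\chi(B)$. Since $\operatorname{Hess}\Psi=\mathcal D\operatorname{Hess}\Gamma$, differentiation gives
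$$\Psi_{AA}=\frac{2\sinh^2B\,\cosh S}{\sinh^3S}\Big(2V+\frac{\chi(S)}{\cosh^2S}\Big)>0,$$
$$\Psi_{AB}=-\frac{2\sinh A\sinh B}{\sinh^3S}\big(\chi(S)+U+V\big),$$
and a symmetric formula for $\Psi_{BB}$. The determinant therefore has the sign of
$$4UV\sinh^2S-S^2-(U-V)^2.$$
By symmetry, assume $t:=A/B\le1$. Since $|U-V|\le|A-B|$, it suffices to prove
$$2\,\frac{UV}{AB}\;t\sinh^2S>1+t^2.\tag{17}$$

*Step 3: proof of (17).* We have $\mathcal D\Gamma=(\chi(A)-V)\Gamma$ and $x\chi'=\chi-\chi^2+x^2$. With these identities, the critical equation becomes
$$V(1+U)=AB+\chi(A)-1.\tag{18}$$
Also, $U\ge\chi(S)-\chi(S/2)=(S/2)\tanh(S/2)>0.65$. Hence (18) gives
$$\frac{UV}{AB}>\frac U{1+U}>0.39.\tag{19}$$

Put $\kappa=\coth S$, $p_A=\chi(A)-\kappa A$ and $p_B=\chi(B)-\kappa B$. Then
$$p_A=\frac{A\sinh B}{\sinh A\,\sinh S},\qquad p_Ap_B=\frac{AB}{\sinh^2S}.$$
With $N=(1+\kappa B)/p_A-2$, equation (18) rearranges to
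$$p_Ap_BN=\kappa^2A^2-(\chi(A)-1)(1+\kappa A).$$
We have $(\chi(A)-1)(1+A)\ge A^2/3$. For $A\le2$ this follows from $\chi(A)\ge1+A^2/3-A^4/45$, and for $A\ge2$ it follows from $\chi(A)\ge A$. Step 1 gives $\kappa^2-\frac13<0.78$. Therefore
$$0.78\,t\sinh^2S\ge N.\tag{20}$$

Next,
$$\frac1{p_A}=\frac{\sinh A}{A}\,(\cosh A+\coth B\,\sinh A)\ge1+\kappa A+\tfrac23A^2.$$
Since $B>0.9$, it follows that
$$N\ge\chi(S)-1+AB+\tfrac23(1+B)A^2\ge\chi(S)-1+AB+t^2.$$

If $S\ge2$, this gives $N\ge1+t^2$. If $S<2$, then $\chi(S)>1.9$ by Step 1, so $N>0.9$ and (20) gives $t>0.08$. Then $AB=S^2t/(1+t)^2>0.2$, and again $N\ge1+t^2$. Together with (19) and (20), this proves (17).

*Step 4: uniqueness.* On each ray, $\Psi/S$ starts from $-\alpha(1-\alpha)$, decreases initially, and tends to $0$ at infinity. By the positivity just proved, each of its stationary points is a nondegenerate local minimum. So there is exactly one, and it depends smoothly on $\alpha$. Let $g(\alpha)$ be the minimum value.

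At a critical point, the tangent plane of $\Psi$ passes through the origin. Subtracting this plane and dividing by $S$ shows that $\Psi/S$, minus an affine function of $\alpha$, has a nondegenerate local minimum there. Hence $g''>0$, and $(1-\theta)\alpha+g(\alpha)$ has at most one minimizer. $\square$

### A.3 Proof of Lemma 5

The entries of $\mathsf A$ decay exponentially away from the diagonal, and $\mathsf A$ commutes with the shift by two. On sequences with $x_{j+2}=e^{i\omega}x_j$, it acts as a $2\times2$ matrix $\mathsf A(\omega)$ that is smooth in $\omega$. It suffices to prove $\det\mathsf A(\omega)\ne0$ for all $\omega$, because the inverse symbol then has summable Fourier coefficients.

By the insertion formula, $\Pi_j$ is the derivative of the planar cost with respect to $d_j$. Applied once per period, this gives $\mathsf A(0)=\frac12\operatorname{Hess}\Psi$. So $\det\mathsf A(0)>0$ by Lemma 3.

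Let phase $j$ begin at time $t_j$, and let $\epsilon_j=\pm1$ be the jump of $u$ there. Then
$$\Pi_j-\Pi_{j-1}=\epsilon_j\psi(t_j),\qquad \psi(t)=\int|t-\tau|e^{-|t-\tau|}u(\tau)\,d\tau-\theta .$$
For $u^*$, Lemma 4 and reflection symmetry give $\psi'(t_j)=-\lambda\epsilon_j$ with a single $\lambda>0$.

Displace each $t_j$ by $x_j$, so that $d_j$ changes by $(\nabla x)_j=x_{j+1}-x_j$. Differentiating the last display gives
$$\nabla^*\mathsf A\nabla=\epsilon\,(\lambda+\mathsf K)\,\epsilon,\qquad \mathsf K_{ij}=|t_i-t_j|e^{-|t_i-t_j|},\quad \epsilon=\operatorname{diag}(\epsilon_j).\tag{21}$$

The matrix $\mathsf G=(e^{-\beta|t_i-t_j|})$ has a tridiagonal inverse $\mathsf T$. The symbol of $\mathsf T$ is Hermitian, with diagonal entries $\tau_0$ and off-diagonal entry $\tau_1$, where
$$\tau_0=\tfrac12(\coth2\beta A+\coth2\beta B),\qquad \tau_1=-\tfrac12\Big(\frac1{\sinh2\beta A}+\frac{e^{-i\omega}}{\sinh2\beta B}\Big).$$
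Let a prime denote $\partial_\beta$, and evaluate at $\beta=1$. Then $\mathsf K=-\mathsf G'=\mathsf G\mathsf T'\mathsf G$, so
$$\lambda+\mathsf K=\mathsf G(\lambda\mathsf T^2+\mathsf T')\mathsf G.$$
The symbol of the middle factor has determinant
$$\big(\lambda(\tau_0^2+|\tau_1|^2)+\tau_0'\big)^2-|2\lambda\tau_0\tau_1+\tau_1'|^2=p(\cos\omega),$$
where $p$ is a real quadratic polynomial with positive leading coefficient.

Taking determinants in (21) gives
$$2(1-\cos\omega)\det\mathsf A(\omega)=(\det\mathsf G(\omega))^2\,p(\cos\omega).$$
Thus $1$ is a root of $p$. Let $w_*$ be the other root. Then $\det\mathsf A(\omega)$ is a positive multiple of $w_*-\cos\omega$ for every $\omega$, including $\omega=0$ by continuity. Since $\det\mathsf A(0)>0$, we have $w_*>1$. So the determinant never vanishes. $\square$
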